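\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumerate}
\usepackage{natbib}

\newcommand{\spn}{\mathrm{sp}}
\newcommand{\Pj}{\mathbf{P}}
\newcommand{\id}{\mathrm{I}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\one}{\bm{1}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\y}{\bm{y}}
\newcommand{\w}{\bm{w}}
\newcommand{\pf}{\noindent{\bfseries Proof.} }
\newcommand{\done}{\hfill$\blacksquare$\par\bigskip}
\newtheorem{propn}{Proposition}

\begin{document}

\title{\bf Type III* Sums of Squares Are Hard to Approximate from a Model Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Type III* is LaMotte's explicit formulation of Type III sums of squares. Consider hierarchical factorial models specified by their generators, with any number of factors and with empty cells allowed. Type II sums of squares, Type III* degrees of freedom, and estimable parts of ANOVA effects can then be computed in polynomial time. In contrast, for each fixed $0<\varepsilon<1/2$, it is \#P-hard to tell whether a Type III* sum of squares is at most $\varepsilon$ or at least $1-\varepsilon$ of the total. This holds even when all factors have two levels and the response is a pure main effect. Under the randomized strong exponential time hypothesis, the linear dependence of running time on the number of terms cannot be reduced to any smaller power. With $n$ observations, a randomized additive approximation takes $n^{O(n)}$ times polynomial time, and $n^{o(n)}$ is impossible under the randomized exponential time hypothesis. Unconditionally, deleting one redundant term can reduce a Type III* sum of squares from the whole total to a fraction $n^{-\Theta(n)}$ of it.
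\end{abstract}

\section{Introduction}

Since \citet{Wilkinson1973}, factorial models have been given to computers as formulas. The formula \texttt{A*B*C + A*D} names two \emph{generators}, ABC and AD, and stands for all the terms contained in either. The dummy variables of the generators already span the model. Least squares has no need of the other terms, which may be exponentially more numerous.

Type III methods arrived three years later \citep{Goodnight1976}, and for a long time they were defined only by recipes. \citet{LaMotte2017,LaMotte2020} supplied a matrix formula. \citet{LaMotte2024} named it Type III*, because it differs from SAS's results in some nested examples, and established its main properties. The Type III* sum of squares (SS) has the Type II degrees of freedom (df). It tests the estimable part of the target ANOVA effect, and it spends any remaining df on other contrasts, which LaMotte calls \emph{lagniappe}. The concluding section of that paper says that what the SS tests is determined by the target effect and estimability, and it describes the computations as straightforward.

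The objective here is to find how far those two conclusions extend. Both hold for the estimable part. For the lagniappe, the first fails when redundant terms are added or removed (Proposition \ref{redundant}). The lagniappe depends on \emph{how many} terms of each kind the model lists, and that dependence can be made extremely sensitive.

This limits the second conclusion too. LaMotte's formula visits every term that contains the designated one. The main result, Proposition \ref{main}, is that under standard complexity assumptions there is essentially no shortcut from the generators, even to decide whether the SS is nearly all or nearly none of the total. Every other quantity mentioned above can be had from the generators in polynomial time (Proposition \ref{easy}), so the size of the dummy-variable matrix is not itself the obstacle. The lower bounds in terms of the number of terms and of the number of observations are both matched by algorithms. They are worst-case bounds, for designs with many factors and many empty cells.

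I know of no earlier lower bound on the cost of Type III SSs. \citet{LaMotte2017} computes them by Gram--Schmidt on the full dummy-variable matrix, and notes that the Type III functions depend on the list of effects. Several of the tools used here are borrowed. The hardness of counting terms comes from \citet{Valiant1979}, \citet{Dell2014}, and \citet{Cygan2016}. Recovering an exact count from crude answers by shrinking an interval is a device used for the Tutte polynomial by \citet{Goldberg2014}. That $n$ equations with coefficients $0,\pm1$ can force solutions of size $n^{\Omega(n)}$ is known from \citet{Hastad1994} and \citet{Alon1997}; a simple adjustable system of that kind is given in Section \ref{paired}. The approximation algorithm combines the sampling method of \citet{Karp1989} with a weight-free bound on weighted least squares, of the kind found in \citet{Stewart1989} and \citet{BenTal1990}.

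Notation follows \citet{LaMotte2024}, except that terms are written as subsets of the set of $f$ factors. For a matrix $B$, its transpose is $B'$, its column space is $\spn(B)$, and $\Pj_B$ projects orthogonally onto $\spn(B)$. Norms are Euclidean for vectors and spectral for matrices. For a vector $\w$ and a set $T$ of indices, $w(T)=\sum_{s\in T}w_s$.

Factor $i$ has $a_i$ levels. The mean of the $n$-vector of responses $\y$ is $\bm\mu=\K\bm\eta$, where $\bm\eta$ holds all the cell means and the 0--1 matrix $\K$ assigns observations to cells. Let $U_a=\one_a\one_a'/a$. For a term $j$, $E_j$ is the Kronecker product of $\id_{a_i}$ for $i\in j$ and $\one_{a_i}$ for $i\notin j$. Likewise $H_j$ is the product of $\id_{a_i}-U_{a_i}$ for $i\in j$ and $U_{a_i}$ for $i\notin j$. The $H_j$ are mutually orthogonal projections, and they define the ANOVA effects $H_j\bm\eta$. The matrix $E_jE_j'$ is a positive multiple of $\Pj_{E_j}=\sum_{k\subseteq j}H_k$.

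A list $\cJ$ of terms specifies that $\bm\eta$ lies in the span of the $E_j$, $j\in\cJ$. It is \emph{self-contained}, or hierarchical, if it includes all subsets of its members. Given a designated term $j_*\in\cJ$, let $\cJ_0$ comprise the terms in $\cJ$ that do not contain $j_*$, let $\cJ_1=\{j_*\}$, and let $\cJ_2$ comprise those that strictly contain $j_*$. The matrix $X_i$ concatenates the $\K E_j$ with $j\in\cJ_i$, and $X=(X_0,X_1,X_2)$. The target effect is determined by $\cJ_0$ and $j_*$. In a self-contained model it is $H_{j_*}\bm\eta$.

\section{What Can Be Computed from the Generators}

Define
\[
\cV=\spn(X),\qquad \cV_1=\cV\cap\spn(X_0)^\perp,\qquad \cV_2=\cV\cap\spn(X_0,X_1)^\perp ,
\]
and let the columns of $N$ be a basis of $\cV_2$. Let $R_j=\K E_jE_j'\K'$. Its $(s,t)$ entry is 1 if observations $s$ and $t$ agree on every factor in $j$, and it is 0 otherwise. Put
\begin{equation}\label{G}
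G=X_2X_2'=\sum_{j\in\cJ_2}R_j .
\end{equation}
The Type II SS, $SS_2$, is the squared length of the projection of $\y$ onto $\cS_2=\cV_1\cap\cV_2^\perp$. The Type III* SS is $SS_3=\y'P_3\y$, where $P_3=\Pj_X-\Pj_{(X_0,GN)}$. Thus $P_3$ projects onto
\begin{equation}\label{S3}
\cS_3=\{\bm c\in\cV_1: N'G\bm c=\bm 0\}.
\end{equation}

A vector in $\cV_2$ that is orthogonal to $X_2$ is orthogonal to $\cV$, and so it is $\bm0$. Hence $N'GN$ is positive definite. Let $\Pi=N(N'GN)^{-1}N'G$, or $\Pi=0$ if $\cV_2=\{\bm0\}$. For $\bm c\in\cV_1$, the vector $\bm c-\Pi\bm c$ is the only member of $\cS_3$ in $\bm c+\cV_2$. It is also the unique minimizer of $\bm d'G\bm d$ over $\bm d\in\bm c+\cV_2$. In particular $\cS_3=(\id-\Pi)\cS_2$, and both spaces have the same dimension, $\nu_3$.

An \emph{instance} consists of the numbers of levels, the cells of the $n$ observations, a rational $\y$, a list of generators, and $j_*$. Its model $\cJ$ comprises all subsets of the generators. Let $L$ be the length of the instance in bits.

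\begin{propn}\label{easy}
The following can be computed exactly in time $L^{O(1)}$: the error SS, $SS_2$, $\nu_3$, the df and SS for the estimable part of $H_{j_*}\bm\eta$, and the number of lagniappe df. If that number is 0, so can $SS_3$. In every case $SS_3$ can be computed exactly in time $|\cJ|\,L^{O(1)}$.
\end{propn}

\pf Bases, intersections, and projections of rational subspaces can be computed in polynomial time by Gaussian elimination \citep{Edmonds1967}. If $k\subseteq j$ then $\spn(R_k)\subseteq\spn(R_j)$. With $g$ ranging over the generators, the terms $g\setminus\{i\}$, $i\in j_*$, belong to $\cJ_0$, and every member of $\cJ_0$ is contained in one of them. Therefore
\[
\cV=\sum_g\spn(R_g),\qquad \spn(X_0)=\sum_g\sum_{i\in j_*}\spn(R_{g\setminus\{i\}}),\qquad \spn(X_1)=\spn(R_{j_*}).
\]
These give $\cV_1$, $\cV_2$, the error SS, $SS_2$, and $\nu_3$.

Each estimable function is $\bm c'\K\bm\eta$ for exactly one $\bm c\in\cV$. In the model, $\bm\eta=\sum_{k\in\cJ}H_k\bm\eta$, and these components vary freely. So the estimable part of $H_{j_*}\bm\eta$ corresponds to
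\[
\cS_e=\{\bm c\in\cV: H_k\K'\bm c=\bm0\text{ for all }k\in\cJ,\ k\ne j_*\}.
\]
This is the intersection of $\cV$ with the null space of the following sum of nonnegative definite matrices:
\[
\sum_g\ \sum_{k\subseteq g,\,k\neq j_*}\K H_k\K'=\sum_g\K\Pj_{E_g}\K'-\sum_{g\supseteq j_*}\K H_{j_*}\K' .
\]
Each entry of each matrix on the right is a product of $f$ explicit fractions. Hence $\cS_e$ and the projection of $\y$ onto it can be computed in polynomial time.

The inclusion $\cS_e\subseteq\cS_3$, due to LaMotte, can be seen as follows. Let $\bm c\in\cS_e$. Then $R_j\bm c=\bm0$ for $j\in\cJ_0$. For $j\in\cJ_2$, $R_j\bm c$ is a multiple of $\K H_{j_*}\K'\bm c\in\spn(X_1)$, so $N'G\bm c=\bm0$. There are thus $\nu_3-\dim\cS_e$ lagniappe df, and if there are none then $\cS_3=\cS_e$.

Finally, each generator has at most $|\cJ|$ subsets. Run through them, keeping each term only under the first generator that contains it. This gives $G$ by (\ref{G}), and then $\cS_3$ by (\ref{S3}). \done

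Only the last step looks at terms one by one. The $(s,t)$ entry of $G$ is a count, namely the number of terms in $\cJ_2$ on which observations $s$ and $t$ agree. Whenever these counts are easy, as in saturated models, so is $SS_3$. The next section shows that the counts do not cancel out.

\section{What Type III* SSs Test in Paired Designs}\label{paired}

Let factor A have two levels, and let $j_*=\{\mathrm A\}$. A \emph{paired design} uses $q$ distinct combinations of levels of the other factors, called \emph{strata}. Each stratum has one observation at each level of A, so $n=2q$. List the observations at the first level of A first. The response will always be
\begin{equation}\label{y}
\y=(\one_q',-\one_q')',
\end{equation}
a pure A effect. Its mean is 0, so $\y'\y=n$ is the total SS.

Write $\cJ_2=\{k\cup\{\mathrm A\}:k\in\cK\}$, where the members of $\cK$ are non-empty sets of the other factors. Each $k\in\cK$ sorts the strata into classes that agree on the factors in $k$. For $\w\in\Re^q$ define
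\[
Q(\w)=\sum_{k\in\cK}\ \sum_{\text{classes }T\text{ of }k}w(T)^2 .
\]

\begin{propn}\label{weights}
In a paired design, suppose that $\cK\subseteq\cJ_0$ and that the indicators of the classes of members of $\cK$ span $\Re^q$. Then $Q$ has a unique minimizer $\w$ subject to $\one'\w=1$, and $\cS_3$ is spanned by $(\w',-\w')'$. For the response (\ref{y}),
\[
SS_2=\y'\y\qquad\text{and}\qquad \frac{SS_3}{\y'\y}=\frac1{q\,\w'\w}.
\]
\end{propn}

\pf Here $\cV=\Re^n$, and $\spn(X_0)$ comprises all functions of the stratum. So $\cV_1$ comprises the vectors $\bm c=(\w',-\w')'$, and $\cV_2$ comprises those with $\one'\w=0$. Thus $\cS_2=\spn(\y)$. The coset $\y/q+\cV_2$ is given by $\one'\w=1$, and $\bm c'G\bm c=2Q(\w)$. The unique minimizer on that coset spans $\cS_3$. For it, $SS_3=(\bm c'\y)^2/\bm c'\bm c=2/\w'\w$. \done

Six observations already suffice to read the number of terms containing A from the SS, whatever the self-contained list may be.

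\begin{propn}\label{six}
Let $\cJ$ be any self-contained list in which $M\geq2$ terms strictly contain A. There is a paired design with $n=6$, and with at most three levels for each factor, in which the response (\ref{y}) gives
\[
\frac{SS_3}{\y'\y}=\frac{(3M+1)^2}{(3M+1)^2+2}.
\]
\end{propn}

\pf Choose a factor B with $\{\mathrm A,\mathrm B\}\in\cJ$. In the three strata give B the levels $1,1,2$, and give every remaining factor the levels $1,2,3$. Each member of $\cK$ except $\{\mathrm B\}$ separates all three strata, so Proposition \ref{weights} applies with
\[
Q(\w)=(w_1+w_2)^2+w_3^2+(M-1)\w'\w .
\]
At $\w=(M,M,M+1)'/(3M+1)$ the gradient of $Q$ is a multiple of $\one$, so this is the minimizer. It has $3\w'\w=1+2/(3M+1)^2$. \done

In this design $M$ appears only in the low-order digits of $SS_3$. The following construction moves it to the leading digit.

Let $m\ge2$ be a power of 2, and let $1\le h\le m$. Let $W$ be Sylvester's Hadamard matrix of order $m$, which has entries $\pm1$ and satisfies $W'W=m\id$. Consider $p=2m+1$ unknowns $x_0$, $\bm x=(x_1,\ldots,x_m)'$, and $\bm z=(z_1,\ldots,z_m)'$, subject to
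\begin{equation}\label{system}
x_0=x_1,\qquad \bm z=W\bm x,\qquad
x_{i+1}=\begin{cases}(W'\bm z)_i,&1\le i<h,\\ 0,&h\le i<m.\end{cases}
\end{equation}
These are $p-1$ homogeneous equations with coefficients $0,\pm1$. Because $W'\bm z=m\bm x$, their solutions are the multiples of
\[
\bm b=(b_1,\ldots,b_p)'=(1,\bm x',(W\bm x)')',\quad\text{where }\bm x=(1,m,\ldots,m^{h-1},0,\ldots,0)'.
\]
Note that $b_1=b_2=1$. Define
\[
\Gamma_h=\frac{p\,\bm b'\bm b}{3}=\frac{2m+1}{3}\Big[1+(m+1)\sum_{i=0}^{h-1}m^{2i}\Big].
\]
Directly from this expression,
\begin{equation}\label{Gamma}
\Gamma_1\le2m^2,\qquad \Gamma_{h+1}\le 2m^2\,\Gamma_h,\qquad \Gamma_m\ge\tfrac23m^{2m}.
\end{equation}

Take $q=6p$ strata, so that $n=24m+12$. Label $2p$ of them $i^+$ and $i^-$, $i=1,\ldots,p$, and call the other $4p$ \emph{blank}. Let $\bm v\in\Re^q$ have entry $b_i$ at $i^+$, $-b_i$ at $i^-$, and 0 at the blanks. Then $\one'\bm v=0$ and $\bm v'\bm v=2\bm b'\bm b$. Form the following $q-1$ \emph{halves}, each a set of $3p$ strata.
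\begin{enumerate}[(i)]
\item Take all subsets of size $3p$ of the first $3p+1$ blanks. Take also each later blank together with the first $3p-1$ blanks.
\item For each $i$, take $\{i^+,i^-\}$, filled up with blanks.
\item For each equation in (\ref{system}), written with right side 0, take $i^+$ if the $i$-th unknown has coefficient $1$ and $i^-$ if it has coefficient $-1$. Fill up with blanks.
\end{enumerate}
Suppose that a vector sums to 0 over every half. By (i) it vanishes at the blanks. By (ii) its entries at $i^+$ and $i^-$ are opposite. By (iii) its entries at $1^+,\ldots,p^+$ solve (\ref{system}). So it is a multiple of $\bm v$. Conversely $\bm v$ sums to 0 over every half. The indicators of the halves therefore span $\spn(\bm v)^\perp$.

Also partition the strata into three \emph{thirds} of size $2p$. Let $T_2$ be $1^-$ with $2p-1$ blanks, let $T_3$ be $2^-$ with $2p-1$ other blanks, and let $T_1$ be the rest. Then
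\begin{equation}\label{thirds}
v(T_1)=2,\qquad v(T_2)=v(T_3)=-1 .
\end{equation}
In particular, the indicators of the halves and of $T_1$ together span $\Re^q$.

Say that a two-level factor \emph{marks} $T$ if it is at its first level exactly on the strata in $T$. Besides A, the design has one factor marking each half and one or more factors marking each third.

\begin{propn}\label{amplify}
In this design, let $\cK$ consist of the $q-1$ single factors that mark halves, $M\geq1$ non-empty sets of factors that mark $T_1$, and, for each of $T_2$ and $T_3$, $M_0\geq1$ non-empty sets of factors that mark it. Suppose that $\cK\subseteq\cJ_0$. Then $\nu_3=1$, and for the response (\ref{y}), $SS_2=\y'\y$ and
\begin{equation}\label{ratio}
\frac{SS_3}{\y'\y}=\frac1{1+\Gamma_h\theta^2},\qquad\text{where }\theta=\frac{M-M_0}{M_0+2M}.
\end{equation}
\end{propn}

\pf Proposition \ref{weights} applies. When $\one'\w=1$, a member of $\cK$ whose classes are $T$ and its complement contributes $\frac12+\frac12[1-2w(T)]^2$ to $Q$. With $d_i=1-2w(T_i)$, it follows that
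\[
2Q(\w)=|\cK|+\sum_{\text{halves }T}[1-2w(T)]^2+\big[Md_1^2+M_0d_2^2+M_0d_3^2\big].
\]
Because $d_1+d_2+d_3=1$, the last bracket is least at
\[
(d_1,d_2,d_3)=\frac{(M_0,M,M)}{M_0+2M}=\frac{(1-2\theta,\,1+\theta,\,1+\theta)}3 .
\]
By (\ref{thirds}), $\w=\one/q+(\theta/6)\bm v$ gives these values. It also has $\one'\w=1$, and $w(T)=1/2$ for every half. So it is the minimizer, and
\[
q\,\w'\w=1+q\,\theta^2\bm v'\bm v/36=1+\Gamma_h\theta^2 .
\]
\done

\begin{propn}\label{redundant}
For each power of two $m\geq2$ there are a paired design with two-level factors and $n=24m+12$, a self-contained list $\cJ$, and a list $\cJ^-$ that omits just one of its terms, with these properties. The two lists give the same model for $\bm\eta$, the same estimable functions of $\bm\eta$, the same $X_0$ and $X_1$, and the same target effect. For the response (\ref{y}),
\[
SS_3=\y'\y\ \text{ under }\cJ,\qquad SS_3\le74\,m^{-2m}\,\y'\y\ \text{ under }\cJ^- .
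\]
\end{propn}

\pf Take $h=m$, and let two factors $\mathrm B_i$ and $\mathrm C_i$ mark $T_i$, $i=1,2,3$. Generate $\cJ$ by the three terms $\mathrm{AB}_i\mathrm C_i$ and the terms AZ, where Z marks a half. Then $M=M_0=3$ and $\theta=0$. Form $\cJ^-$ by deleting $\mathrm{AB}_1$. Its dummy variables lie in the span of those of $\mathrm{AB}_1\mathrm C_1$, and $\cJ_0$ and $\cJ_1$ are unchanged. Now $M=2$ and $\theta=-1/7$. By (\ref{ratio}) and (\ref{Gamma}), $SS_3/\y'\y\le49/\Gamma_m\le74\,m^{-2m}$. \done

The target effect and estimability, then, do not determine even approximately what $SS_3$ tests, unless the list of terms is held fixed.

\section{What Type III* SSs Cost}

Let \textsc{Count} be the following problem. Given non-empty subsets $F_1,\ldots,F_r$ of a set of $u$ elements, find the number $M$ of non-empty sets that are contained in at least one $F_i$.

A \emph{hitting set} of a family is a set that meets every member. The complements of the $F_i$ have exactly $2^u-1-M$ hitting sets, so solving \textsc{Count} counts hitting sets. The hitting sets of the edges of a graph are its vertex covers, which are the complements of its independent sets.

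Randomized algorithms here may err with probability $1/3$. The randomized \emph{exponential time hypothesis} (ETH) says that, for some $c>0$, no such algorithm decides 3-SAT with $u$ variables in time $O(2^{cu})$. The randomized \emph{strong} version (SETH) says that, for each $\delta>0$, there is a $k$ such that none decides $k$-SAT in time $O(2^{(1-\delta)u})$. See \citet{Impagliazzo2001}. Three published results are used.
\begin{enumerate}[(F1)]
\item Counting vertex covers, that is, solutions of monotone 2-CNF formulas, is \#P-hard \citep{Valiant1979}.
\item Under randomized SETH, for each $\delta>0$ there is a $k$ such that no randomized algorithm finds the parity of the number of hitting sets, for families of sets of size at most $k$ on $u$ elements, in time $O(2^{(1-\delta)u})$ \citep{Cygan2016}.
\item Under randomized ETH, no randomized algorithm counts the independent sets of graphs with $r$ edges in time $\exp(o(r))$ \citep[Theorem 1.2]{Dell2014}.
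\end{enumerate}

Fix $0<\varepsilon<1/2$; there is no loss in taking it rational. Call a procedure an \emph{$\varepsilon$-screen} if it answers ``large'' whenever $SS_3\ge(1-\varepsilon)\y'\y$ and ``small'' whenever $SS_3\le\varepsilon\,\y'\y$. In between it may give either answer. Call an instance \emph{simple} if its design is paired, all its factors have two levels, its response is (\ref{y}), $\nu_3=1$, and $SS_2=\y'\y$.

\begin{propn}\label{reduction}
\textsc{Count} can be solved in time polynomial in $u$ and $r$ by calling an $\varepsilon$-screen on simple instances that have $n=O(u/\log u)$ and $|\cJ|\le n+6\cdot2^u$.
\end{propn}

\pf Let $m\geq 2$ be the least power of 2 with $m^{2m}\ge54\cdot4^u/\varepsilon$. Then $m=O(u/\log u)$, and $\Gamma_m\ge36\cdot4^u/\varepsilon$ by (\ref{Gamma}). Maintain integers $M_0\le M\le M_1$, starting from
\[
M_0=\max_i\,(2^{|F_i|}-1),\qquad M_1=\min(rM_0,\,2^u-1).
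\]
The interval will only shrink, so $1\leq M_0\leq M_1\le rM_0$ and $M_1<2^u$ throughout.

Suppose that $M_0<M_1$. Let $\theta_1=(M_1-M_0)/(M_0+2M_1)$, which lies between $2^{-u}/3$ and $1/2$. Then $\Gamma_m\theta_1^2\ge4/\varepsilon$. Let $h$ be least such that $\Gamma_h\theta_1^2\ge4/\varepsilon$. The first two inequalities in (\ref{Gamma}) give
\begin{equation}\label{tuned}
4/\varepsilon\le\Gamma_h\theta_1^2\le8m^2/\varepsilon .
\end{equation}

Build the design of Section \ref{paired} for this $m$ and $h$, with the following generators. For each factor Z that marks a half, take AZ. Regard the elements of $F_1\cup\cdots\cup F_r$ as factors that mark $T_1$, and take each $F_i\cup\{\mathrm A\}$. For $T_2$, write $M_0$ as a sum of at most $2u$ numbers $2^t-1$ with $1\leq t\le u$. This is possible from the binary expansion, because $2^t=(2^t-1)+(2^1-1)$. For each summand introduce $t$ new factors that mark $T_2$, and take them together with A as a generator. Do the same for $T_3$.

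This takes polynomial time and does not require knowing $M$. The instance satisfies the conditions of Proposition \ref{amplify} with the numbers $M$ and $M_0$. So it is simple, and $|\cJ|=2(q+M+2M_0)\le n+6\cdot2^u$.

Let $\tau=(M-M_0)/(M_1-M_0)$. Then $\theta=\tau\theta_1(M_0+2M_1)/(M_0+2M)$, and hence
\[
\tau\theta_1\le\theta\le r\tau\theta_1 .
\]
Put $\kappa=\varepsilon/(3mr)$, and apply (\ref{tuned}) and (\ref{ratio}). If $\tau\ge1/2$, then $\Gamma_h\theta^2\ge1/\varepsilon$, and the screen must answer ``small.'' If $\tau\le\kappa$, then $\Gamma_h\theta^2\le\varepsilon$, and it must answer ``large.''

Accordingly, after the answer ``large,'' replace $M_1$ by $\lfloor(M_0+M_1)/2\rfloor$. After ``small,'' replace $M_0$ by $\lceil M_0+\kappa(M_1-M_0)\rceil$. In both cases the interval still contains $M$, and its length is multiplied by at most $1-\kappa$. After at most $\lceil u/\kappa\rceil$ calls the length is less than 1, and then $M=M_0$. \done

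\begin{propn}\label{main}
Fix $0<\varepsilon<1/2$. For self-contained models given by generators, the following hold, even if only simple instances are admitted.
\begin{enumerate}[(a)]
\item The $\varepsilon$-screening problem is \#P-hard under polynomial-time Turing reductions.
\item Under randomized SETH, no randomized $\varepsilon$-screen runs in time $|\cJ|^{1-\delta}L^{O(1)}$, for any fixed $0<\delta<1$.
\item Under randomized ETH, no randomized $\varepsilon$-screen runs in time $n^{o(n)}L^{O(1)}$.
\end{enumerate}
\end{propn}

\pf Part (a) follows from Proposition \ref{reduction} and (F1). For a randomized screen, repeat each call and take a majority vote. Polynomially many repetitions ensure that, with probability at least $2/3$, every call that has a required answer receives it.

For (b), a family of sets of size at most $k$ has $r=O(u^k)$ members. The screen would count its hitting sets in time $2^{(1-\delta)u}u^{O(k)}$. This is $O(2^{(1-\delta/2)u})$ for every fixed $k$, contrary to (F2).

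For (c), remove the isolated vertices of a graph, each of which doubles the number of independent sets. Then $u\le2r$. The calls have $n\log n=O(u)$, so the screen would count independent sets in time $\exp(o(r))$, contrary to (F3). \done

The guess $\y'\y/2$ is always within $\y'\y/2$ of $SS_3$. An approximation with error less than $(1/2-\varepsilon)\y'\y$ is an $\varepsilon$-screen when compared with that guess. So by (a), improving on the guess by any fixed fraction of the total SS is \#P-hard. Exact computation is \#P-hard already for $n=6$, with up to three levels per factor: apply Proposition \ref{six} to the generators $F_i\cup\{\mathrm A\}$.

Simple instances as constructed have no df for error, but that is incidental. Duplicating every observation supplies error df and leaves $SS_3/\y'\y$ unchanged. With $\y$ read as a mean vector, (\ref{ratio}) is then the ratio of the Type III* and Type II non-centrality parameters.

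Nor do (a) and (b) depend on main effects being aliased. Choose $q-1$ factors whose indicators, together with $\one$, form a basis for functions of the stratum. For each remaining factor Z other than A, add an observation with response 0 whose cell is that of the first observation with the level of Z switched. The indicator of Z, minus its former expression in the basis, is now non-zero at this new observation only. So the indicator of each new observation is in $\spn(X_0)$, and $\cV_1$ and $\cV_2$ are the old spaces padded with zeros. Thus $SS_2$, $SS_3$, and $\y'\y$ are unchanged. The intercept and the $f$ factor indicators are now linearly independent, so all main effects are estimable in the additive model.

\section{How Far the Lower Bounds Can Be Raised}

The exponent in Proposition \ref{main}(b) is best possible, by Proposition \ref{easy}. This section shows that the orders of the exponents in Propositions \ref{redundant} and \ref{main}(c) are best possible too. Both facts follow from one bound, which holds for every design and every list of terms. If $\cV_2=\{\bm0\}$ then $SS_3=SS_2$, so assume otherwise.

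\begin{propn}\label{bound}
Let $\Lambda$ be diagonal with positive diagonal entries, and let $\Delta$ be diagonal with entries at most $\delta$ in absolute value. Then
\[
\big\|N(N'X_2\Lambda X_2'N)^{-1}N'X_2\Lambda\Delta X_2'\big\|\le\delta\,n^n .
\]
\end{propn}

\pf Let $\|\bm c\|=1$ and $\bm t=\Delta X_2'\bm c$. The entries of $\bm t$ are at most $\delta\sqrt n$ in absolute value, because $X_2$ is a 0--1 matrix. The matrix in question maps $\bm c$ to $N\hat{\bm a}$, where $\hat{\bm a}$ is the least-squares solution of $X_2'N\bm a=\bm t$ with weights $\Lambda$.

A diagonally weighted least-squares solution of a system of full column rank is a convex combination of the solutions of its non-singular square subsystems \citep{BenTal1990}. So it suffices to bound $\bm d=N\bm a$ when $Z'\bm d=\bm t_Z$. Here $Z$ consists of columns of $X_2$, $Z'N$ is square and non-singular, and $\bm t_Z$ is the corresponding part of $\bm t$. Note that $\|\bm t_Z\|\le\delta n$.

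Let $Y_0$ consist of columns of $(X_0,X_1)$ that form a basis of its span, and let $Y=(Y_0,Z)$. Because $N'Y_0=0$ and $N'Z$ is non-singular, the columns of $Y$ are linearly independent. There are $\dim\cV\le n$ of them, so they form a basis of $\cV$. The determinant of $Y'Y$ is a positive integer, and its trace is at most $n^2$. Its least eigenvalue is therefore at least $n^{-2(n-1)}$. Since $\bm d\in\spn(Y)$ and $Y_0'\bm d=\bm0$,
\[
\|\bm d\|\le n^{n-1}\|Y'\bm d\|=n^{n-1}\|\bm t_Z\|\le\delta\,n^n .
\]
\done

With $\Lambda=\Delta=\id$ this gives $\|\Pi\|\le n^n$. Suppose that $SS_2=\y'\y>0$, so that $\y\in\cS_2$. Then $\Pi\y$ is orthogonal to $\y$, and $\bm c=\y-\Pi\y$ is in $\cS_3$. Hence
\[
SS_3\ge\frac{(\bm c'\y)^2}{\bm c'\bm c}\ge\frac{\y'\y}{1+n^{2n}} .
\]
So for such responses the fraction $n^{-\Theta(n)}$ in Proposition \ref{redundant} is the smallest possible, up to the constant in the exponent.

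\begin{propn}\label{algorithm}
There is a randomized algorithm that, given any instance and any $0<\varepsilon<1$, runs in time $n^{O(n)}(L/\varepsilon)^{O(1)}$ and returns an orthogonal projection $\tilde P$ such that $\|\tilde P-P_3\|\le\varepsilon$ with probability at least $2/3$. In that event $|\y'\tilde P\y-SS_3|\le\varepsilon\,\y'\y$ for all $\y$.
\end{propn}

\pf Let $\delta=\varepsilon n^{-n}$. Each term $j$ partitions the observations into classes that agree on $j$, and $R_j=R_\pi$ depends only on that partition $\pi$. There are at most $n^n$ partitions. If $\lambda_\pi$ is the number of terms in $\cJ_2$ that induce $\pi$, then $G=\sum_\pi\lambda_\pi R_\pi$.

For each generator $g\supseteq j_*$, let $\mathcal U_{g,\pi}$ be the set of terms $j$ with $j_*\subsetneq j\subseteq g$ that induce $\pi$. Build $j$ by going through the factors of $g\setminus j_*$, including or omitting each. Record as a state the current partition and whether any factor has yet been included. Terms then correspond to paths in a layered graph with at most $2n^n$ states in each layer. Counting paths gives $|\mathcal U_{g,\pi}|$, and tracing back with probabilities proportional to the counts draws a uniform member. Both take time $n^{O(n)}L^{O(1)}$.

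Now apply the method of \citet{Karp1989} to each $\pi$. Let $\sigma_\pi=\sum_g|\mathcal U_{g,\pi}|$. If $\sigma_\pi=0$, put $\tilde\lambda_\pi=0$, which is exact. Otherwise draw $g$ with probability $|\mathcal U_{g,\pi}|/\sigma_\pi$, draw $j$ uniformly from $\mathcal U_{g,\pi}$, and record a success if $g$ is the first generator that contains $j$. The probability of success is $\lambda_\pi/\sigma_\pi\ge1/L$. Let $\tilde\lambda_\pi$ be $\sigma_\pi$ times the proportion of successes in $O(L\delta^{-2}\log(8n^n))$ trials. By Chernoff's bound and a union bound, with probability at least $3/4$,
\begin{equation}\label{counts}
|\tilde\lambda_\pi-\lambda_\pi|\le(\delta/2)\lambda_\pi\quad\text{for all }\pi .
\end{equation}
The margin between $3/4$ and $2/3$ allows for simulating the draws with fair coins. Return the projection $\tilde P$ onto the space $\tilde\cS$ defined by (\ref{S3}) with $\tilde G=\sum_\pi\tilde\lambda_\pi R_\pi$ in place of $G$. The spaces $\cV_1$ and $\cV_2$ are available from the proof of Proposition \ref{easy}, so the total time is as stated.

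Assume (\ref{counts}). Then $\tilde G=X_2\Lambda X_2'$, where $\Lambda$ has the entry $\tilde\lambda_\pi/\lambda_\pi$ for each column of a term that induces $\pi$. The entries of $\Delta=\id-\Lambda^{-1}$ are at most $\delta$ in absolute value. The matrix $N'\tilde GN$ is positive definite, so $\dim\tilde\cS=\nu_3$. For $\bm c\in\cS_3$ let $\bm d=N(N'\tilde GN)^{-1}N'\tilde G\bm c$, so that $\bm c-\bm d\in\tilde\cS$. Because $N'G\bm c=\bm0$,
\[
N'\tilde G\bm c=N'(\tilde G-G)\bm c=N'X_2\Lambda\Delta X_2'\bm c .
\]
Proposition \ref{bound} gives $\|\bm d\|\le\varepsilon\|\bm c\|$, and hence $\|(\id-\tilde P)P_3\|\le\varepsilon$. For subspaces of equal dimension this norm equals $\|\tilde P-P_3\|$, both being the sine of the largest principal angle. \done

\section{Summary, an Example, and Conclusion}

From the generators of a self-contained model, the Type II SS and the split of df into estimable and lagniappe parts can be had in polynomial time. That is the split that \citet{LaMotte2024} asks packages to report. When it shows no lagniappe, $SS_3$ is just as easy. With a single lagniappe df, even a rough value of $SS_3$ is \#P-hard to find. Under the stated hypotheses, and apart from polynomial factors, the worst-case cost of a rough value is $|\cJ|^{1-o(1)}$ when measured by terms and $n^{\Theta(n)}$ when measured by observations. The constant in the latter exponent is not determined here.

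These results concern the Type III* formula, and no claim is made about any package's code. They require the number of factors to grow. With a fixed number of factors, or with all terms written out in the input, the formula takes polynomial time.

The sensitivity behind them can be seen at a modest size. Take $m=4$ in Proposition \ref{redundant}. There are 108 observations in 54 strata, 60 two-level factors, and 126 terms, with
\[
\bm b=(1,1,4,16,64,85,-51,-75,45)'\quad\text{and}\quad\Gamma_4=65538 .
\]
The response differs by 2 between the levels of A in every stratum. Table \ref{example} shows the result of deleting a term that adds nothing to the span of the model.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|l|c|c|}\hline
 & All 126 terms & $\mathrm{AB}_1$ deleted\\\hline
df for A & 1 & 1\\
Type II SS & 108 & 108\\
Type III* weights on strata & $\one/54$ & $\one/54-\bm v/42$\\
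Type III* SS & 108 & $5292/65587\approx0.08$\\\hline
\end{tabular}
\end{center}
\caption{Results for A under two statements of the same model.}\label{example}
\end{table}

None of this is forced by the properties that make Type III* attractive. For the designated term, keep $\cJ_0$ and $\cJ_1$, and keep only the maximal members of $\cJ_2$. The resulting SS is the Type III* SS of a list with the same model and the same target effect. It therefore has the Type II df and tests the estimable part of the target, and it agrees with the original SS when there is no lagniappe. It is unaffected by redundant terms in $\cJ_2$. Its matrix $G$ has at most one summand for each generator, so it can be computed in polynomial time. The hardness of Type III* comes entirely from the weight it gives to redundant terms in choosing the lagniappe.

\end{document}
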